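# On the Size of the Reduced System in Functional Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**—Any number of unknowns is eliminated from a system $Ay+\phi(y)=0$. Here $A$ has M-matrix structure and nonnegative row sums, $\phi$ is isotone, the off-diagonal coupling is antitone, and each equation involves at most $s$ unknowns nonlinearly. After a diagonal scaling, this covers the sparse systems in the monotone Newton theorem. If the $k$ retained unknowns range over the unit cube, each eliminated unknown is reproduced within $\varepsilon$ by a triangular system of the same form with $k\exp(O(s\varepsilon^{-1}\log^2(2s/\varepsilon)))$ nonzero coefficients. The bound is independent of the number of eliminated unknowns, the conditioning, and the steepness of $\phi$. For diagonal $\phi$, up to logarithmic factors, $k\varepsilon^{-2}$ bits describe an eliminated unknown apart from an additive constant; this is sharp for $k^{-1/2}\le\varepsilon\le2^{-8}$. The argument also removes the depth from the Rademacher bound for bias-free ReLU networks with bounded Frobenius norms.

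**Keywords**—Nonlinear systems, M-matrices, Functional elimination, Nonlinear Schur complement, Metric entropy.

## 1. INTRODUCTION

Under the hypotheses of the monotone Newton theorem [1], eliminating unknowns by means of their own equations preserves those hypotheses and improves the Newton-Fourier iterates [2]. Milaszewicz [3] extended this to difference approximations of the Jacobian matrix, and observed that the gain must be weighed against the complexity of the reduced iterations. For linear systems this complexity is known: when $k$ unknowns are retained, all that remains of the others is a $k\times k$ Schur complement. For nonlinear systems, the reduced equations contain an implicit function of $k$ variables, and the eliminated equations are solved again whenever it is evaluated. The question studied here is whether they can be discarded, as in the linear case, at the price of a small uniform error.

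The answer is affirmative for the class defined in Section 2, which contains the systems with isotone M-matrix Jacobian and boundedly many nonlinear couplings per equation. For a fixed tolerance, the eliminated equations can be replaced by a triangular system with $O(k^2)$ coefficients, however many they were (Theorem 3.3 and Corollary 3.4). The constant is exponential in the inverse tolerance. For mildly nonlinear systems, that is, those with diagonal nonlinearity, we also determine how much information an eliminated unknown carries. It is $k\varepsilon^{-2}$ bits at accuracy $\varepsilon$, up to logarithmic factors, when $k^{-1/2}\le\varepsilon\le2^{-8}$ (Corollary 4.3 and Example 5.1). If isotonicity of the Jacobian is replaced by convexity of the equations, exponentially many bits may be needed (Example 5.2). The positive results rest on one observation: the two solutions that enclose all the others bound the total nonlinearity of the system (Lemma 2.3).

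The closest earlier work is the following. Chen, Peng and Wang [4] compress the functions of one variable that arise when leaves are eliminated from a symmetric obstacle problem. Multilevel Picard approximations [5] avoid exponential dependence on the dimension for semilinear equations, with constants that depend on the Lipschitz constant and the time horizon. For optimal stopping, Chen and Goldberg [6] give an expansion whose truncation error is independent of the horizon; this is a precedent for Lemma 3.2. Explicit triangular systems are feedforward networks. For ReLU networks of depth $d$ with bounded Frobenius norms, Golowich, Rakhlin and Shamir [7] bound the Rademacher complexity on $m$ points by $O(\sqrt{d/m})$, and obtain depth-free bounds with a slower rate in $m$; see [8] for a refinement. Corollary 4.4 gives $8/\sqrt m$ for every depth. We know of no earlier depth-free bound of this order.

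## 2. THE ENCLOSING SOLUTIONS

Inequalities between vectors are componentwise, $e:=(1,\dots,1)^t$, $\|\cdot\|$ is the maximum norm, and $\langle a,b\rangle:=\{y: a\le y\le b\}$. We put $t^\pm:=\max(\pm t,0)$ and $Q:=[0,1]^k$. Constants in $O(\cdot)$ are absolute unless otherwise stated.

Write $y=(z,x)\in\Re^n\times\Re^k$, where $z$ is to be eliminated by means of the $n$ equations

$$Fy:=Ay+\phi(y)=0,\qquad A=(a_{ij})=(A_1,A_2),\quad A_1\in\Re^{n\times n}. \tag{2.1}$$

We call (2.1) an *$s$-system*, $s\ge1$, if the following hold.

**(H1)** $a_{ij}\le0$ for $j\ne i$, $Ae\ge0$, and $A_1$ is nonsingular.

**(H2)** $\phi$ is continuous and isotone, and $\phi_i$ depends only on the variables in a set $J_i$ with at most $s$ elements.

**(H3)** The component $f_i$ of $F$ is nonincreasing in $y_j$ for $j\ne i$.

By (H1), $A_1$ is a nonsingular M-matrix, so that $A_1^{-1}\ge0$ and

$$0\le-A_1^{-1}A_2e\le e. \tag{2.2}$$

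Given (H2), condition (H3) says that $\phi_i$ has Lipschitz constant $-a_{ij}$ in $y_j$ for $j\neq i$. No bound is imposed on its growth in $z_i$. The system is *mildly nonlinear* if $J_i=\{i\}$ for all $i$. Its *size* is the number of nonzero entries of $A$.

LEMMA 2.1. *The following propositions hold for an $s$-system.*

(i) *If $F(z,x)\le F(z',x')$ and $x\le x'$, then $z\le z'$.*

(ii) *For each $x$, (2.1) has a unique solution $z=g(x)$. The function $g$ is isotone and $\|g(x)-g(x')\|\le\|x-x'\|$.*

(iii) *Let $\tilde F=A+\tilde\phi$ be another such system, with solution $\tilde g$, and let $\gamma>0$. If $\tilde\phi(y-\gamma e)\le\phi(y)\le\tilde\phi(y+\gamma e)$ at $y=(g(x),x)$, then $\|\tilde g(x)-g(x)\|\le\gamma$.*

PROOF. (i) Let $u:=A_1^{-1}e>0$. Suppose that $t:=\max_i(z_i-z_i')/u_i$ is positive and is attained at $i$. Then (H3) and (H2) give the contradiction

$$f_i(z,x)\ge f_i(z'+tu,x)\ge f_i(z',x)+t\ge f_i(z',x')+t.$$

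(ii) For large $t$, $F(-tu,x)\le0\le F(tu,x)$. By (H3), the Poincaré-Miranda theorem applies on $\langle-tu,tu\rangle$ and yields a solution. It is unique by (i). Since $F(y+te)\ge Fy$ for $t\ge0$, (i) also shows that $x'\le x+te$ implies $g(x')\le g(x)+te$.

(iii) We have $\tilde F(y-\gamma e)\le0\le\tilde F(y+\gamma e)$, and (i) applies. ∎

REMARK 2.2. Let $\Phi$ be continuously differentiable on $\langle y^-,y^+\rangle\subset\Re^{n+k}$, with $\Phi y^-\le0\le\Phi y^+$. Suppose that $\Phi'$ is isotone and that its values are nonsingular M-matrices, as in [2,3]. Choose $v>0$ with $\Phi'(y^-)v\ge0$ and take the $y_j/v_j$ as unknowns. No scaling is needed if $\Phi'(y^-)$ has nonnegative row sums.

Let $A$ consist of the first $n$ rows of $\Phi'(y^-)$. Let $\phi$ be the remainder of the first $n$ equations, extended to $\Re^{n+k}$ by projecting its argument onto the interval. This is an $s$-system if each equation has at most $s$ nonconstant partial derivatives. By Lemma 2.1(i), the extension does not affect $g(x)$ for $x$ in the projected interval. A translation and a common scale factor place that interval in $Q$. The errors below are then relative to its longest side, in the scaled unknowns.

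For $x\in Q$, the point $(g(x),x)$ lies between

$$\underline y:=(g(0),0)\qquad\text{and}\qquad\overline y:=(g(e),e).$$

Define $\delta:=\phi(\overline y)-\phi(\underline y)\ge0$.

LEMMA 2.3. $A_1^{-1}\delta\le e$.

PROOF. Subtracting the equations at $\overline y$ and $\underline y$ gives $A_1(g(e)-g(0))+A_2e+\delta=0$. Hence $A_1^{-1}\delta=-A_1^{-1}A_2e-(g(e)-g(0))$, and the conclusion follows from (2.2) and the isotonicity of $g$. ∎

## 3. A SMALL SUBSTITUTE FOR THE ELIMINATED EQUATIONS

Fix $0<\gamma<1/2$. We first replace $\phi$ by a Lipschitz envelope of Pasch-Hausdorff type, with slopes determined by $\delta$. Define $K\in\Re^{n\times(n+k)}$ by $K_{ij}:=0$ for $j\notin J_i$ and, for $j\in J_i$,

$$K_{ij}:=\begin{cases}\delta_i/\gamma,&j=i,\\ \min(\delta_i/\gamma,\,-a_{ij}),&j\ne i.\end{cases}$$

Set

$$\tilde\phi_i(y):=\min_{r\in\langle\underline y,\overline y\rangle}\Big\{\phi_i(r)+\sum_jK_{ij}(y_j-r_j)^+\Big\}. \tag{3.1}$$

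LEMMA 3.1. *The function $\tilde\phi_i$ is isotone, has Lipschitz constant $K_{ij}$ in $y_j$, and is convex if $\phi_i$ is. Thus $A+\tilde\phi$ is an $s$-system. Its solution satisfies $\|\tilde g(x)-g(x)\|\le\gamma$ on $Q$.*

PROOF. The properties of $\tilde\phi_i$ are immediate from (3.1). Let $y\in\langle\underline y,\overline y\rangle$. The choice $r=y$ gives $\tilde\phi_i(y-\gamma e)\le\phi_i(y)$. By Lemma 2.1(iii), it remains to show that the expression in braces, with $y+\gamma e$ in place of $y$, is at least $\phi_i(y)$ for every $r$.

If $r_j<y_j$ for some $j\in J_i$ with $K_{ij}=\delta_i/\gamma$, that expression is at least $\phi_i(\underline y)+\delta_i\ge\phi_i(y)$. Otherwise, every $j\in J_i$ with $r_j<y_j$ satisfies $j\neq i$ and $K_{ij}=-a_{ij}$. Then (H2) and (H3) give $\phi_i(y)\le\phi_i(r)+\sum_jK_{ij}(y_j-r_j)^+$. ∎

Translate $z$, absorbing the resulting constants in $\tilde\phi$, so that $\tilde g(0)=0$ and $\tilde\phi(0)=0$. Then $\tilde g(Q)\subset[0,1]^n$.

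Let $C=(C_1,C_2)$ be obtained from $K$ by doubling the entries $K_{ii}$, and put $\rho:=Ce$. Note that $\rho\le(2s/\gamma)\delta$. Define

$$h_i(y):=\frac{(Cy)_i-\tilde\phi_i(y)}{\rho_i}.$$

If $\rho_i=0$, then $\tilde\phi_i=0$ and we set $h_i:=0$. Each $h_i$ is isotone, vanishes at $0$, depends only on the variables in $J_i$, and satisfies

$$\rho_i\,|h_i(y)-h_i(y')|\le\sum_jC_{ij}|y_j-y_j'|. \tag{3.2}$$

In particular, it maps $[0,1]^{n+k}$ into $[0,1]$.

The matrix $B=(B_1,B_2):=A+C$ has nonpositive off-diagonal entries. Since $B_1\ge A_1$, the block $B_1$ is a nonsingular M-matrix. The regularized system is therefore equivalent to

$$z=Ph(z,x)+Rx,\qquad P:=B_1^{-1}\operatorname{diag}(\rho)\ge0,\quad R:=-B_1^{-1}B_2\ge0. \tag{3.3}$$

From $Be\ge\rho$ it follows that $Pe+Re\le e$.

LEMMA 3.2. *Let $z^0:=0$ and $z^{t+1}:=Ph(z^t,x)+Rx$. Then, for every $x\in Q$,*

$$\|z^D-\tilde g(x)\|\le\gamma,\qquad\text{where }D:=\lceil4s/\gamma\rceil\,\lceil\log_2(1/\gamma)\rceil.$$

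PROOF. Let $M:=B_1^{-1}C_1\ge0$. By (3.2), $|z^t-\tilde g(x)|\le M^te$ componentwise. Also $Me\le Pe\le e$, so that the vectors $M^te$ decrease with $t$.

Let $\tau:=A_1^{-1}C_1e\ge0$. Since $A_1=B_1(I-M)$, we have $\tau=Me+M\tau$. Thus, for every $N$,

$$NM^Ne\le\sum_{t=1}^NM^te\le\tau\le A_1^{-1}\rho\le\frac{2s}\gamma\,e,$$

where the last inequality is Lemma 2.3. For $N=\lceil4s/\gamma\rceil$ this gives $\|M^N\|\le1/2$, whence $\|M^D\|\le\gamma$. ∎

The number of iterations is now independent of the system. Their width will be reduced by nested sampling, a device that goes back to [9].

THEOREM 3.3. *Consider an $s$-system, an index $i\le n$, and $0<\varepsilon\le1/2$. There exists an $s$-system with the same retained unknowns, with triangular $A_1$, and of size at most*

$$k\exp\!\big(O(s\varepsilon^{-1}\log^2(2s/\varepsilon))\big), \tag{3.4}$$

*one of whose eliminated unknowns differs from $g_i(x)$ by at most $\varepsilon$ for all $x\in Q$. The new system can be taken mildly nonlinear if the original one is, and with convex nonlinearities if the original ones are convex.*

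PROOF. Take $\gamma:=\varepsilon/5$ and $p:=\lceil(D/\gamma)^2\rceil$. We define random functions $Z_l^t:Q\to[0,1]$, for $l\le n$. Let $Z_l^0:=0$. Let $Z_l^{t+1}$ be the mean of $p$ independent terms, each of which is chosen as follows:

- with probability $P_{lw}$, it is $h_w$, with every argument $z_j$, $j\in J_w$, replaced by a new independent copy of $Z_j^t$;
- with probability $R_{lj}$, it is $x_j$;
- with the remaining probability, it is $0$.

Every realization has Lipschitz constant $1$ in the maximum norm.

Fix $x$ and let $\omega_t:=\max_l\mathbb E|Z_l^t(x)-z_l^t|$. By (3.2) and (3.3), the expectation of a term of $Z_l^{t+1}(x)$ differs from $z_l^{t+1}$ by at most $\omega_t$. The terms are independent and lie in $[0,1]$, so that $\omega_{t+1}\le\omega_t+p^{-1/2}$. Hence $\omega_D\le\gamma$. Together with Lemmas 3.1 and 3.2, and with $g$ translated as $\tilde g$ was, this yields

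$$|\mathbb EZ_i^D(x)-g_i(x)|\le3\gamma,\qquad x\in Q.$$

Let $Z$ be the mean of $q$ independent copies of $Z_i^D$. Take a grid of $\lceil1/\gamma\rceil^k$ points that comes within $\gamma/2$ of every point of $Q$. By Hoeffding's inequality, $|Z-\mathbb EZ|\le\gamma$ on the whole grid, except with probability at most $2\lceil1/\gamma\rceil^k\exp(-2q\gamma^2)$. This is less than $1$ for some $q=O(k\gamma^{-2}\log(1/\gamma))$. For such a realization, the Lipschitz bound gives $|Z-\mathbb EZ|\le2\gamma$ on $Q$. Thus $|Z-g_i|\le\varepsilon$ on $Q$.

The formula for $Z$ is a tree with $O(q\,(p(s+1))^{D+1})$ vertices and edges, which is within (3.4). Introduce a new unknown for each mean, each constant, and each occurrence of an $h_w$. Means and constants give linear equations, and a constant term in the last equation undoes the translation. An occurrence of $h_w$, with arguments $y_j$, gives

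$$z'-\sum_j\frac{C_{wj}}{\rho_w}\,y_j+\frac{\tilde\phi_w(y)}{\rho_w}=0.$$

These equations form a triangular system that satisfies (H1)–(H3). Its nonlinearities are convex if the $\phi_w$ are.

In the mildly nonlinear case, $h_w$ is a function of one variable $t$, with slopes in $[1/2,1]$. We then write the last equation as

$$z'-t+\big(h_w^{-1}(z')-z'\big)=0.$$

The term in parentheses is continuous and nondecreasing in $z'$. It is convex if $\phi_w$ is, because $h_w$ is then concave and increasing. ∎

COROLLARY 3.4. *Complete an $s$-system with $k$ equations $f_i=(Ay)_i+\phi_i(y)$, $n<i\le n+k$, that satisfy (H2), (H3) and $a_{ij}\le0$ for $j\ne i$. For $0<\varepsilon\le1/2$, the first $n$ equations can be replaced by a triangular $s$-system of size $k^2\exp(O(s\varepsilon^{-1}\log^2(2s/\varepsilon)))$, in such a way that each reduced function $f_i(g(x),x)$ changes on $Q$ by at most $\varepsilon\sum_{j\le n}|a_{ij}|$.*

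PROOF. The function $f_i$ involves $z$ only through the $z_j$ with $j\in J_i$ and through one weighted mean of the others. Adjoin that mean as a further eliminated unknown, and apply Theorem 3.3 to these at most $s+1$ unknowns. The error bound holds because $f_i$ has Lipschitz constant $|a_{ij}|$ in $z_j$. ∎

REMARK 3.5. The factor $k$ in (3.4) cannot be improved, since any approximation of $(x_1+\dots+x_k)/k$ within $\varepsilon$ involves at least $(1-2\varepsilon)k$ variables. Note also that each $h_w$ can be tabulated on $[0,1]^s$ to accuracy $\varepsilon/D$, and that the errors so introduced add up to at most $\varepsilon$. For fixed $s$ and $\varepsilon$, the function $g_i-g_i(0)$ is thus described to accuracy $O(\varepsilon)$ by $O(k\log2k)$ bits, with a constant that depends on $s$ and $\varepsilon$.

## 4. THE MILDLY NONLINEAR CASE

The dependence on $\varepsilon$ will now be examined through Gaussian averages. In this section, $\xi$ is a standard Gaussian vector in $\Re^m$, the dot denotes the Euclidean product, and $|\cdot|$ the Euclidean norm. The usual contraction principle [10] treats one nonlinearity at a time. The next lemma treats all those of a system together.

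LEMMA 4.1. *Let $A$ satisfy (H1), and let $v_1,\dots,v_{n+k}\in\Re^m$ satisfy*

$$\sum_ja_{ij}v_j+\sum_{b=1}^r\delta_{ib}u_{ib}=0,\qquad i\le n, \tag{4.1}$$

*with $\delta_{ib}\ge0$ and $u_{ib}\in[-1,1]^m$. Suppose that*

$$(u_{ib}-u_{jb})\cdot(v_i-v_j)\ge0\qquad\text{whenever }\delta_{ib}>0\text{ and }\delta_{jb}>0, \tag{4.2}$$

*and that the vector $\delta$ with entries $\delta_i:=\sum_b\delta_{ib}$ satisfies $A_1^{-1}\delta\le Le$. Then, with $X:=\max(0,\max_{j>n}\xi\cdot v_j)$,*

$$\mathbb E\max_{i\le n}\xi\cdot v_i\le\mathbb EX+L\sqrt m\,\big(\sqrt{2\log r}+\sqrt{\pi/2}\,\big).$$

PROOF. Choose a vector $\eta>0$ such that $\tau:=A_1^{-1}(\delta+\eta)$ has distinct coordinates; it can be taken arbitrarily small. Put $\tau_j:=0$ for $j>n$. For $\lambda>0$, define

$$w_j:=\xi\cdot v_j-\lambda\tau_j,\qquad\Omega_i:=\{\xi:\ w_i>w_j\text{ for all }j\le n,\ j\ne i\},\quad i\le n.$$

The sets $\Omega_i$ cover $\Re^m$ up to a null set.

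Suppose that $\xi\in\Omega_i$ and $w_i>X$. Then $w_i$ is positive and is the largest coordinate of $w$, so that $(Aw)_i\ge0$ by (H1). On the other hand, (4.1) gives

$$(Aw)_i=-\sum_b\delta_{ib}(\xi\cdot u_{ib}+\lambda)-\lambda\eta_i.$$

Hence, for some $b$ with $\delta_{ib}>0$, the vector $\xi$ belongs to

$$\Omega_{ib}:=\{\xi\in\Omega_i:\ \xi\cdot u_{ib}<-\lambda\}.$$

Set $\Omega_{ib}:=\emptyset$ when $\delta_{ib}=0$.

Fix $b$ and let $t:=\lambda/m$. We claim that the translates $\Omega_{ib}+tu_{ib}$, $i\le n$, are pairwise disjoint. Let $\xi\in\Omega_{ib}$ and $\xi'\in\Omega_{jb}$, with $i\ne j$. Adding the inequalities $w_i>w_j$ at $\xi$ and $w_j>w_i$ at $\xi'$ gives $(\xi-\xi')\cdot(v_i-v_j)>0$. By (4.2),

$$\big((\xi+tu_{ib})-(\xi'+tu_{jb})\big)\cdot(v_i-v_j)>0,$$

which proves the claim.

For $\xi\in\Omega_{ib}$, the ratio of the Gaussian density at $\xi$ to that at $\xi+tu_{ib}$ is

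$$\exp\!\big(t\,\xi\cdot u_{ib}+t^2|u_{ib}|^2/2\big)\le\exp(-\lambda^2/2m).$$

By disjointness, $\sum_i\mathbb P(\Omega_{ib})\le\exp(-\lambda^2/2m)$. Summing over $b$, we find that $\max_{i\le n}w_i\le X$ except with probability $r\exp(-\lambda^2/2m)$. Thus

$$\mathbb P\Big(\max_{i\le n}\xi\cdot v_i>X+\lambda\|\tau\|\Big)\le\min\big(1,\ r\exp(-\lambda^2/2m)\big).$$

The integral of the right-hand side over $\lambda>0$ is at most $\sqrt{2m\log r}+\sqrt{\pi m/2}$. The proof is completed by letting $\eta\to0$. ∎

Let $\mathcal G_k$ be the set of all functions $x\mapsto g_i(x)-g_i(0)$ on $Q$ that arise from mildly nonlinear systems with $k$ retained unknowns. Here $n$, $A$, $\phi$ and $i$ are all arbitrary. The members of $\mathcal G_k$ take values in $[0,1]$ and have Lipschitz constant $1$.

THEOREM 4.2. *For any $x^1,\dots,x^m\in Q$,*

$$\mathbb E\sup_{G\in\mathcal G_k}\sum_{a=1}^m\xi_aG(x^a)\le\sqrt{2m\log(k+1)}+\sqrt{2m\log m}+3\sqrt m.$$

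PROOF. By separability of $\Re^m$ and monotone convergence, it suffices to consider finitely many members of $\mathcal G_k$. Their systems, placed side by side with common retained unknowns, form a single mildly nonlinear system. Translate it so that $g(0)=0$ and $\phi(0)=0$.

Modify $\phi_i$ outside $[0,g_i(e)]\subset[0,1]$ by making it constant on each side. Let $\tilde\phi_i$ be the piecewise linear interpolant of the result at the integer multiples of $1/m$. Then

$$\tilde\phi_i=\sum_{b=1}^m\delta_{ib}\theta_b,\qquad\theta_b(t):=\min\big(1,(mt-b+1)^+\big),$$

where $\delta_{ib}\ge0$ and $\sum_b\delta_{ib}$ is the number $\delta_i$ of Lemma 2.3. By Lemma 2.1(iii), the corresponding solution satisfies $\|\tilde g-g\|\le1/m$ on $Q$. Replacing $g$ by $\tilde g$ therefore changes the expectation by at most $1$.

Apply Lemma 4.1 with $v_i:=(\tilde g_i(x^a))_a$, $v_{n+j}:=(x_j^a)_a$, and $u_{ib}:=\theta_b(v_i)$, taken componentwise. Condition (4.2) holds because $\theta_b$ is nondecreasing. We have $r=m$, and $L=1$ by Lemma 2.3. Finally, $X$ is a maximum of $k+1$ centered Gaussian variables of variance at most $m$, so that $\mathbb EX\le\sqrt{2m\log(k+1)}$. ∎

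Let $\mathcal H_k(\varepsilon)$ be the logarithm of the least number of balls of radius $\varepsilon$, in the uniform norm on $Q$, that cover $\mathcal G_k$. Up to a constant factor, it is the number of bits needed to specify a member of $\mathcal G_k$ within $\varepsilon$.

A class of functions is said to *$t$-shatter* points $x^1,\dots,x^v$ if there are levels $\ell_a$ with the following property: for every subset of the points, some function in the class is at least $\ell_a+t$ on that subset and at most $\ell_a$ on its complement. We use a weakened form of a theorem of Rudelson and Vershynin [11, Theorem 4.4]. There is an absolute constant $c>0$ such that, for $t,\beta\in(0,1)$, any class of functions from a set of $\nu\ge2$ points into $[0,1]$ can be covered by

$$\exp\!\big(O\big((1+v)\log(2\nu/t)\,\log^\beta(2\nu)\big)\big) \tag{4.3}$$

uniform balls of radius $t$, where $v$ is the largest number of points that it $c\beta t$-shatters.

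COROLLARY 4.3. *Let $0<\varepsilon\le1/2$.*

(i) $\mathcal H_k(\varepsilon)=O\big(k\varepsilon^{-2}\log^4(2k/\varepsilon)\big)$.

(ii) *Let $\mu$ be any probability measure on $Q$, and let $0<\alpha<1$. For some $m=O(\varepsilon^{-2}\log(2k/(\varepsilon\alpha)))$, a sample of $m$ independent points from $\mu$ has the following property with probability at least $1-\alpha$: any $G,G'\in\mathcal G_k$ that agree within $\varepsilon$ on the sample satisfy $\int|G-G'|\,d\mu\le2\varepsilon$.*

PROOF. (i) If $v$ points are $t$-shattered, the expectation in Theorem 4.2 for those points is at least $t\sum_a\mathbb E\xi_a^+=tv/\sqrt{2\pi}$. Hence $v=O(t^{-2}\log(2k/t))$.

Restrict $\mathcal G_k$ to a grid of $\nu=\lceil2/\varepsilon\rceil^k$ points that comes within $\varepsilon/4$ of every point of $Q$. Apply (4.3) with $t=\varepsilon/4$ and $1/\beta=1+\log\log2\nu$. Then $\log^\beta(2\nu)<3$ and $1/\beta=O(\log(2k/\varepsilon))$, which gives the stated number of balls. Choose a member of $\mathcal G_k$ in each ball that meets the class. By the Lipschitz bound, the chosen functions form an $\varepsilon$-net on $Q$.

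(ii) A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Symmetrization and the contraction principle [10], together with Theorem 4.2, therefore bound the expected supremum of the difference between the true and empirical means of $|G-G'|$ by $O(\sqrt{\log(2km)/m})$. The bounded differences inequality completes the proof. ∎

When only a fixed number of nonlinear shapes occurs, the term $\sqrt{2m\log m}$ is absent. An important instance is given by the networks

$$N(x)=W_d\,\sigma\big(W_{d-1}\cdots\sigma(W_1x)\big),\qquad\sigma(t):=t^+,\quad d\ge2,$$

with real output and weight matrices of arbitrary signs.

COROLLARY 4.4. *Let $x^1,\dots,x^m$ have Euclidean norm at most $1$, and let $\zeta_1,\dots,\zeta_m$ be independent uniform signs. Then*

$$\mathbb E\sup_N\frac1m\sum_{a=1}^m\zeta_aN(x^a)\le\frac8{\sqrt m},$$

*where the supremum is over all such networks, of any depths and widths, whose Frobenius norms satisfy $\prod_l\|W_l\|_F\le1$.*

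PROOF. As before, it suffices to consider finitely many networks. We normalize each of them by path weights, as in [12]. Let $\alpha^1$ be the vector of Euclidean norms of the rows of $W_1$, and let $\alpha^l:=\operatorname{abs}(W_l)\alpha^{l-1}$, with absolute values taken entrywise. Then $\alpha^d\le1$. Divide each hidden unit by its entry of $\alpha^l$, discarding those for which the entry vanishes, since they are identically zero.

Identify each unit with the vector of its $m$ values, and adjoin its negative. As retained vectors $v_j$, take the vectors $\pm(\omega\cdot x^a)_a$, where $\omega$ runs over the normalized rows of the first layers. All the vectors lie in $[-1,1]^m$. Each unit $v_i$ equals either $t^+$ or $-t^-$, where $t=\sum_jp_{ij}v_j$ is a convex combination of earlier vectors. Each output is a convex combination of units, multiplied by a number in $[0,1]$.

Let row $i$ of $A$ represent $v_i-\sum_jp_{ij}v_j$. Then (4.1) holds with $r=2$ and

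$$\delta_{i1}:=\|t^-\|,\quad u_{i1}:=-t^-/\delta_{i1}\quad\text{if }v_i=t^+,$$

$$\delta_{i2}:=\|t^+\|,\quad u_{i2}:=t^+/\delta_{i2}\quad\text{if }v_i=-t^-.$$

The other coefficient is zero in each case, and $u_{ib}:=0$ when $\delta_{ib}=0$. For two units of the same type $b$, we have $u_{ib}\cdot v_i=0$ and $u_{ib}\cdot v_j\le0$. This gives (4.2).

Let $\ell_j:=\|v_j^-\|\in[0,1]$. For units of both types, $(A\ell)_i\le-\delta_{i1}$. By (2.2), $A_1^{-1}(\delta_{i1})_i\le e$. The same argument with $\|v_j^+\|$ applies to $(\delta_{i2})_i$, so that we may take $L=2$. Moreover, $\mathbb EX\le\mathbb E|\sum_a\xi_ax^a|\le\sqrt m$.

Since the units occur in opposite pairs, Lemma 4.1 bounds the Gaussian average of the outputs by $(1+2\sqrt{2\log2}+\sqrt{2\pi})\sqrt m<6\sqrt m$. It remains to multiply by $\sqrt{\pi/2}/m$. ∎

## 5. TWO EXAMPLES

EXAMPLE 5.1. *For $k^{-1/2}\le\varepsilon\le2^{-8}$, $\mathcal H_k(\varepsilon)$ is at least a positive absolute constant times $k\varepsilon^{-2}$. This remains true if only convex $\phi_i$ are allowed.*

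The construction resembles the lower bounds for cut sketches [13]. Let $d:=\lfloor2^{-16}\varepsilon^{-2}\rfloor$, so that $1\le d\le k/2$. On the indices $1,\dots,k$, place $\lfloor k/2d\rfloor$ disjoint complete bipartite graphs with $d$ vertices on each side. They have $N\ge kd/4$ edges in all.

Given a set $E$ of these edges, introduce one unknown for each of the $N$ edges $(i,j)$, by means of

$$z_{ij}-\frac{x_i+x_j}2+\chi_E(i,j)\Big(z_{ij}-\frac12\Big)^+=0,$$

where $\chi_E$ is the indicator of $E$. Let $G_E\in\mathcal G_k$ be the mean of these unknowns. For $x\in\{0,1\}^k$,

$$G_E(x)=\frac1N\sum_{(i,j)}\frac{x_i+x_j}2-\frac1{4N}\sum_{(i,j)\in E}x_ix_j.$$

By the Gilbert-Varshamov bound, there are at least $\exp(N/8)$ sets $E$, any two of which differ in at least $N/4$ edges. For two of them, $4N(G_E-G_{E'})$ coincides on $\{0,1\}^k$ with a bilinear form whose coefficients lie in $\{0,\pm1\}$.

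Suppose that row $i$ of this form has $n_i\le d$ nonzero coefficients. By Khintchine's inequality, its maximum over sign vectors is at least

$$\sum_i\sqrt{n_i/2}\ge\frac N{4\sqrt{2d}}.$$

Passing to vectors with entries $0$ and $1$ loses at most a factor $4$ in absolute value. The uniform distance between $G_E$ and $G_{E'}$ is thus at least $1/(64\sqrt{2d})>2\varepsilon$. Consequently, $\mathcal H_k(\varepsilon)\ge kd/32$.

EXAMPLE 5.2. *Exponentially many bits may be needed if $s$ is unrestricted, or if the equations are only assumed convex.*

For two independent uniform random subsets $S,S'$ of $\{1,\dots,k\}$, Hoeffding's inequality shows that $S\setminus S'$ has fewer than $k/8$ elements with probability at most $\exp(-k/32)$. Hence there is a family of $\lfloor\exp(k/64)\rfloor$ subsets in which every such difference has at least $k/8$ elements. For each nonempty subfamily $\mathcal T$, let

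$$G_{\mathcal T}(x):=\min_{S\in\mathcal T}\frac1k\sum_{j\in S}x_j.$$

At the indicator of the complement of a member $S$ of the family, $G_{\mathcal T}$ vanishes if $S\in\mathcal T$ and is at least $1/8$ otherwise. These functions are therefore $1/8$ apart, and specifying one of them within $1/20$ requires a number of bits that is exponential in $k$.

The single equation $z-G_{\mathcal T}(x)=0$ is a $k$-system, with $A=(1,-1/k,\dots,-1/k)$. Thus some bound on $s$ is necessary in Remark 3.5.

The same function is obtained by elimination from a triangular system whose equations have the forms

$$z_i-\min(y_j,y_l)=0\qquad\text{and}\qquad z_i-\alpha y_j-\beta y_l=0,\quad\alpha,\beta\ge0,\quad\alpha+\beta\le1.$$

Replacing each minimum by $-\lambda^{-1}\log(\exp(-\lambda y_j)+\exp(-\lambda y_l))$, with $\lambda$ large, changes the solution arbitrarily little. The equations are then smooth and convex, and involve at most three unknowns each. Their Jacobian matrix satisfies (H1) at every point. Had it been isotone, Remarks 2.2 and 3.5 would have given a description with $O(k\log2k)$ bits.

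FINAL REMARKS. Both isotonicity of the Jacobian matrix and convexity yield monotone Newton iterations, but only the former bounds the complexity of the reduced system polynomially in $k$ at fixed accuracy. Three limitations should be noted. The bound (3.4) is exponential in $1/\varepsilon$, and we have not determined whether a system of the same form and of size polynomial in $k/\varepsilon$ always exists. The polynomial bound in Corollary 4.3 concerns the length of a description, and provides no efficient way of computing or evaluating it. Finally, Corollary 3.4 controls the reduced equations uniformly; the resulting displacement of their root still depends on the conditioning of the reduced system.

## REFERENCES

1. J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, (1970).
2. J.P. Milaszewicz and S. Abdel Masih, On elimination and fixed point iterations, *Computers Math. Applic.* **25** (5), 43–53 (1993).
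3. J.P. Milaszewicz, Monotone discrete Newton iterations and elimination, *Computers Math. Applic.* **30** (1), 79–90 (1995).
4. L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629 (2021).
5. M. Hutzenthaler, A. Jentzen, T. Kruse, T.A. Nguyen and P. von Wurstemberger, Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations, *Proc. Royal Soc. A* **476** (2020).
6. Y. Chen and D.A. Goldberg, Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227 (2018).
7. N. Golowich, A. Rakhlin and O. Shamir, Size-independent sample complexity of neural networks, *Proc. Conference on Learning Theory*, (2018).
8. M. Sellke, On size-independent sample complexity of ReLU networks, *Information Processing Letters* **186** (2024).
9. M. Kearns, Y. Mansour and A.Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, *Machine Learning* **49**, 193–208 (2002).
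10. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, (1991).
11. M. Rudelson and R. Vershynin, Combinatorics of random processes and sections of convex bodies, *Annals of Mathematics* **164**, 603–648 (2006).
12. B. Neyshabur, R. Tomioka and N. Srebro, Norm-based capacity control in neural networks, *Proc. Conference on Learning Theory*, (2015).
13. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D.P. Woodruff and Q. Zhang, On sketching quadratic forms, *Proc. Innovations in Theoretical Computer Science*, (2016).
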